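# Tokenized Bandit without Small Single-Level Deviation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the tokenized linear bandit (TLB) and tokenized multi-armed bandit (TMAB) of Shin, Yang, Xu and Hajiaghayi (2025), a learner answers $T$ queries with at most $L$ tokens each, taken from a vocabulary of size $n$, and sees one noisy reward per answer. The known regret bounds assume diminishing distance with more commons (DDMC). They also assume small single-level deviation (SSLD), which says that the first wrong token changes the utility by only $O(1/\sqrt T)$.

We show that under these assumptions the empty response already has regret $O(L\sqrt T)$, and that greedy decoding has linear regret once SSLD is dropped. We then remove SSLD. For TLB in dimension $d$, a polynomial-time beam search has regret $\tilde O(cLd\sqrt T)$, where $c$ is the width ratio of Shin et al. We prove that this rate is optimal up to logarithmic factors for algorithms that evaluate polynomially many embeddings. For TMAB we obtain regret $\tilde O(n^{1/4}L^{3/4}T^{3/4})$, with optimal exponents of $n$ and $T$. As a by-product, decoding a DDMC utility to accuracy $\varepsilon$ takes $\Theta(nL/\varepsilon)$ evaluations.

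## 1 Introduction

A large language model (LLM) can be adapted to a user without retraining, by steering its decoding with a utility learned from feedback. This requires solving two problems at once. The utility must be estimated from ratings of whole responses, and it must be maximized over exponentially many token sequences.

Shin et al. (2025) modeled this task as a tokenized bandit and proposed DDMC as the structure that makes it tractable. DDMC says that appending the same token to two sequences of equal length cannot increase the gap between their utilities. Their main theorem gives $\tilde O(L\sqrt T)$ regret for EOFUL, an optimistic greedy decoder. To our knowledge, their bounds have not been improved.

Their analysis also uses SSLD, a condition on the utility that tightens as the horizon grows. A fixed utility satisfies it for every $T$ only if the first wrong token has no effect at all. This leaves open whether DDMC supports efficient learning when individual tokens matter. We show that it does, with three contributions:

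- We prove $\sqrt T$ regret for TLB without SSLD, keeping the linear dependence on $L$ and $c$.
- We give lower bounds under DDMC. They show that our regret and our beam width are essentially optimal, and that greedy decoding fails.
- We determine the optimal exponents of $n$ and $T$ for TMAB without SSLD, and the oracle complexity of static decoding.

Section 2 sets up the problem. Sections 3 and 4 treat TLB and TMAB, and Section 5 gives applications. Appendix A discusses related work and the origin of our tools. Appendix B contains all proofs.

### 1.1 Overview of results, assumptions, and implications

The table omits logarithmic factors. DDMC′ is the variant of DDMC that Shin et al. use for TMAB.

| Problem | Shin et al., with SSLD | This paper, without SSLD | Lower bound |
|---|---|---|---|
| TLB, DDMC, width ratio $c$ | $cL\sqrt{dT}$ as stated | $cLd\sqrt T$ (Thm. 3) | $cLd\sqrt T$ (Thm. 4) |
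| TLB, DDMC′, no width ratio | none | $(LdT)^{2/3}$ (Thm. 5) | not studied |
| TMAB, DDMC′ | $nLT^{2/3}$ | $n^{1/4}L^{3/4}T^{3/4}$ (Thm. 7) | $n^{1/4}L^{1/2}T^{3/4}$ (Thm. 6) |
| Static decoding | error set by the deviation | any error $\varepsilon$, $nL/\varepsilon$ calls (Cor. 8) | $nL/\varepsilon$ calls |

The dependence on $d$ in the first row needs comment. The last step of the proof for EOFUL treats the squared confidence radius as a constant, although it is defined to be of order $d\log T$. With the defined value, that step gives $\tilde O(cLd\sqrt T)$, which is our rate. Without SSLD, Theorem 4 rules out the stated $\sqrt d$ rate. With SSLD, Proposition 1 gives $O(L\sqrt T)$, with no factor of $c$, $d$ or $\log T$.

Our algorithm rests on two ideas. First, DDMC preserves the closeness of utilities but not their order, so the best prefix need not lead to the best response. We therefore keep a beam that covers the whole range of utilities. Retaining the lowest and the highest prefix in each short interval stops discretization errors from accumulating. This device comes from the Subset Sum algorithm of Kellerer et al. (2003).

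Second, we compare two prefixes only if they have passed through similar levels of uncertainty. All losses from pruning can then be charged to the uncertainty of one surviving response, and optimism pays for them without a separate exploration phase.

## 2 Problem Setup

The vocabulary $\mathcal V$ has $n\ge3$ tokens. One of them is $\mathsf{EOS}$, and the set $\mathcal W$ of the others contains the *ordinary* tokens. We write $\mathbf y:\mathbf z$ for concatenation, $\mathbf y^{(l)}$ for the $l$-th token of $\mathbf y$, and $\mathbf y^{(1:l)}$ for its first $l$ tokens. A *prefix* is a sequence of at most $L-1$ ordinary tokens. Decoding stops at the first $\mathsf{EOS}$, so a *response* is a prefix followed by $\mathsf{EOS}$.

**Sequence utility and regret.** In round $t\in[T]$, a query $x_t$ determines an unknown utility $u_t$ with values in $[0,1]$, defined on all sequences of length at most $L$. The decision maker (DM) submits a response $\mathbf y_t$ and observes $r_t=u_t(\mathbf y_t)+\eta_t$. The noise has conditional mean zero and satisfies $|\eta_t|\le1$. With $\mathbf o_t$ an optimal response, the regret is
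$$\mathrm{Reg}=\sum_{t=1}^T\big(u_t(\mathbf o_t)-u_t(\mathbf y_t)\big).$$

**Structural assumptions.** The following conditions are due to Shin et al. Each result below names the ones it uses.

**Assumption 1 (Monotonicity).** If $\mathbf y$ ends in $\mathsf{EOS}$, then $u_t(\mathbf y:\tau)\le u_t(\mathbf y)$ for every token $\tau$, with equality for $\tau=\mathsf{EOS}$.

**Assumption 2 (Single-level deviation $\varepsilon$).** For all $l\le|\mathbf o_t|$ and $\tau\in\mathcal V$,
$$|u_t(\mathbf o_t^{(1:l-1)}:\tau)-u_t(\mathbf o_t^{(1:l)})|\le\varepsilon.$$
SSLD is the case $\varepsilon=O(1/\sqrt T)$.

**Assumption 3 (DDMC).** For all $\mathbf y,\mathbf z$ of equal length and all $\tau\in\mathcal V$,
$$|u_t(\mathbf y:\tau)-u_t(\mathbf z:\tau)|\le|u_t(\mathbf y)-u_t(\mathbf z)|.$$

**Assumption 4 (DDMC′).** The function $v_t(\mathbf y)=u_t(\mathbf y:\mathsf{EOS})$ satisfies DDMC.

**The strength of single-level deviation.** Assumption 2 mentions only the neighbors of the optimal path. DDMC spreads it to the whole tree.

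**Proposition 1.** *Under Assumptions 1, 2 and 3, always submitting the lone token $\mathsf{EOS}$ has regret at most $L\varepsilon T$. If Assumption 2 is imposed on $\mathbf o_t$ padded with $\mathsf{EOS}$ to length $L$, then every algorithm has regret at most $L\varepsilon T$.*

Thus $O(L\sqrt T)$ regret under SSLD requires no learning. We do not use Assumption 2 again.

## 3 Tokenized Linear Bandit

**Assumption 5 (Linear realizability).** There is an unknown $\theta\in\mathbb R^d$ with $u_t(\mathbf y)=\langle\theta,e_t(\mathbf y)\rangle$, where $e_t(\mathbf y)=e(x_t,\mathbf y)$ is the embedding. We assume $\|\theta\|\le1$ and $\|e_t(\mathbf y)\|\le1$.

In round $t$ the DM may evaluate $e_t$ on sequences of its choice. Each evaluation is a *call*. With $n^L$ calls per round, TLB is an ordinary linear bandit, so the aim is to use few calls. EOFUL uses at most $nL$.

Fix a regularizer $\lambda\in[1,d]$, write $\|a\|_M=\sqrt{a^\top Ma}$, and define
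$$\Sigma_t=\lambda I+\sum_{i<t}e_i(\mathbf y_i)e_i(\mathbf y_i)^\top,\qquad W_t(\mathbf y)=\max_{1\le l\le|\mathbf y|}\|e_t(\mathbf y^{(1:l)})\|_{\Sigma_t^{-1}},$$
with $W_t(\emptyset)=0$. Only responses are rated, so some condition must link them to their prefixes.

**Assumption 6 (Width ratio $c\ge1$).** In every round, $W_t(\mathbf y_t)\le c\,\|e_t(\mathbf y_t)\|_{\Sigma_t^{-1}}$.

This is the technical assumption of Shin et al. in the form their proof uses; their statement has $\Sigma_t$ in place of $\Sigma_t^{-1}$. They impose it on all responses, whereas we need it only for submitted ones. Like theirs, it refers to the matrices built by the algorithm being run.

### 3.1 Greedy decoding is not enough

**Proposition 2.** *Let $q\ge0$ be an integer with $L\ge2q+2$. Suppose an algorithm makes at most $Q$ calls per round, where $Q+1\le2^qnL/12$. Then it has expected regret at least $2^{-q}T/128$ on some noiseless instance that satisfies Assumptions 1, 3, 5 and 6 with $d=1$ and $c=4$.*

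Taking $q=4$ shows that, without SSLD, EOFUL has regret at least $T/2048$ whenever $L\ge10$. In this range of budgets, $nLB$ calls per round force regret $\Omega(T/B)$.

### 3.2 Optimistic beam search

Our algorithm, BeamOFUL, has a beam parameter $B\in\{1,2,4,\dots\}$ and a pruning period $k\in[L]$. The main case is $k=1$. Put $H=\lceil L/k\rceil$ and
$$\hat\theta_t=\Sigma_t^{-1}\sum_{i<t}r_ie_i(\mathbf y_i),\qquad \Gamma=d\ln\Big(1+\frac T{d\lambda}\Big),\qquad \beta=\sqrt\lambda+\sqrt{\Gamma+2\ln(1/\delta)}.$$
In round $t$, each sequence $\mathbf y$ has three attributes:

- Its *estimate* $\hat u_t(\mathbf y)$ is $\langle\hat\theta_t,e_t(\mathbf y)\rangle$ clipped to $[0,1]$.
- Its *scale* $\rho_t(\mathbf y)$ is the least element of $\{1/B,2/B,4/B,\dots,1\}$ that is at least $\min\{1,H\beta W_t(\mathbf y)\}$.
- Its *cell* is the pair $\big(\rho_t(\mathbf y),\lfloor\hat u_t(\mathbf y)/\rho_t(\mathbf y)\rfloor\big)$.

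To *trim* a set of sequences is to keep, in each cell, one member with the smallest estimate and one with the largest.

> **Algorithm 1: BeamOFUL.** In each round $t$:
>
> 1. Set $\mathcal B_0=\{\emptyset\}$.
> 2. For $l=1,\dots,L-1$, set $\mathcal B_l=\{\mathbf y:\tau\mid\mathbf y\in\mathcal B_{l-1},\ \tau\in\mathcal W\}$, and trim $\mathcal B_l$ if $k$ divides $l$.
> 3. Let $\mathcal P=\{\mathbf y:\mathsf{EOS}\mid\mathbf y\in\mathcal B_0\cup\dots\cup\mathcal B_{L-1}\}$.
> 4. Submit $\mathbf y_t\in\arg\max_{\mathbf y\in\mathcal P}\{\hat u_t(\mathbf y)+4\rho_t(\mathbf y)\}$ and observe $r_t$.

The algorithm does not need to know $c$.

**Theorem 3.** *BeamOFUL makes at most $6BLn^k$ calls per round. Under Assumptions 3, 5 and 6, with probability at least $1-\delta$,*
$$\mathrm{Reg}\le\frac{5T}{B}+10\,c\,\Big\lceil\frac Lk\Big\rceil\,\beta\sqrt{2\Gamma T}.$$
*In particular, take $k=1$, $\delta=1/T$, and the least admissible $B\ge\sqrt T/(Ld)$. Then $\mathrm{Reg}=O(cLd\sqrt T\log T)$, with $O(nL+n\sqrt T/d)$ calls per round.*

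For $k=1$, Proposition 2 shows that the term $T/B$ is optimal up to a constant. The proof of Theorem 3 has four steps.

*Step 1 (Scales).* The scale of a sequence bounds its estimation error and never decreases as tokens are appended.

*Step 2 (Tracking).* Each beam contains a prefix whose utility is within three times its own scale of the utility of the optimal prefix.

*Step 3 (Optimism).* The regret of a round is therefore at most five times the scale of the submitted response.

*Step 4 (Sum of squares).* The standard potential bound controls the sum of these scales.

**Discussion.** BeamOFUL makes its calls first and then emits tokens in order, never revising one. Shin et al. also consider lookahead, to a bounded depth. Ours reaches depth $L$, which is unavoidable, as the following example with $n=3$ and $e_t=u_t$ shows.

Give each nonempty prefix utility $1/4$ or $3/16$ according to its first token. Give each response utility $1/16$, except that those of length $L$ starting with a randomly chosen ordinary token get $1/8$. By Lemma 11 this defines a DDMC utility. A decoder that fixes its first token before evaluating any sequence of length $L$ loses at least $1/32$ per round in expectation.

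### 3.3 A matching lower bound

**Theorem 4.** *Let $c\ge8$, and consider an algorithm that makes at most $Q$ calls per round. Put*
$$b=\lfloor\log_2(n-1)\rfloor,\qquad m=\Big\lceil\frac{16\ln(4(Q+1)LT)}{b}\Big\rceil,\qquad D=mb.$$
*Suppose $L>m$, $d\ge2D+2$ and $T\ge\max\{4D^2,\lambda d\}$. Then there is an instance on which*
$$\mathbb E[\mathrm{Reg}]\ge2^{-13}\min\Big\{T,\ \frac{cL}{m}\sqrt{(\lambda+D)\,dT}\Big\}.$$
*The instance satisfies Assumptions 1, 3 and 5, and it satisfies Assumption 6 whichever responses are submitted.*

When $Q$ is polynomial, $m$ and $D$ are logarithmic. In the range of Theorem 4, the dependence of Theorem 3 on $c$, $L$ and $T$ is then optimal up to logarithmic factors, for every $\lambda$ and $n$. The dependence on $d$ is optimal as well in two cases:

- $\lambda=d$, for every vocabulary size.
- $\lambda=1$ and $\log n=\Theta(d)$, with $d=2D+2$ and $Q,L,T$ at most polynomial in $n$. Here $m=O(1)$, so no vocabulary-independent bound of order $cL\sqrt{dT\log T}$ can hold.

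For $Q=6BLn^k$ with $B\le T$, we have $m=O(k+\log(LT))$. So the factor $L/k$ is also optimal up to logarithms.

**Removing the width ratio.** For large $c$, Theorem 4 gives linear regret. Hence Assumption 6 cannot simply be deleted under DDMC. It can be deleted under DDMC′, at a slower rate.

**Theorem 5.** *Under Assumptions 4 and 5 alone, a variant of BeamOFUL makes $O(nLT^{1/3})$ calls per round and has regret $O\big((LdT\log T)^{2/3}\big)$ with probability at least $1-1/T$.*

## 4 Tokenized Multi-armed Bandit

In TMAB the utility $u_t=u$ is fixed and there is no embedding. Write $v(\mathbf y)=u(\mathbf y:\mathsf{EOS})$. Using SSLD, Shin et al. bound the regret of their algorithm GreedyETC by $O(nLT^{2/3}(\log T)^{1/3})$.

**A $T^{3/4}$ lower bound.** Without SSLD, no algorithm achieves that rate.

**Theorem 6.** *Suppose $T\ge nL^2$ and $L\ge2\lceil\log_2(8LT)\rceil+2$. Every algorithm has expected regret $\Omega\big(n^{1/4}(L/\log T)^{1/2}\,T^{3/4}\big)$ on some instance that satisfies Assumptions 1 and 4.*

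Taking $n=3$ and $L=\Theta(\log T)$ excludes every bound of the form $\mathrm{poly}(n,L)\,T^{\alpha}$ with $\alpha<3/4$.

**DDMC′ and BeamETC.** The exponent $3/4$ is attained by trimming with sample means. Set
$$B=\big\lceil(T/(nL^3\ln T))^{1/4}\big\rceil,\qquad N=\lceil4B^2L^2\ln T\rceil.$$
To *measure* a prefix $\mathbf y$, submit $\mathbf y:\mathsf{EOS}$ for $N$ rounds, and let $\hat v(\mathbf y)$ be the mean reward clipped to $[0,1]$. The cell of $\mathbf y$ is now $\lfloor B\hat v(\mathbf y)\rfloor$.

> **Algorithm 2: BeamETC.**
>
> 1. Set $\mathcal B_0=\{\emptyset\}$ and measure $\emptyset$.
> 2. For $l=1,\dots,L-1$, measure every $\mathbf y:\tau$ with $\mathbf y\in\mathcal B_{l-1}$ and $\tau\in\mathcal W$. Trim these prefixes to obtain $\mathcal B_l$.
> 3. In all remaining rounds submit $\mathbf y:\mathsf{EOS}$, where $\mathbf y$ maximizes $\hat v$ over $\bigcup_l\mathcal B_l$.

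**Theorem 7.** *Under Assumption 4 alone, BeamETC has expected regret $O\big((nL^3\log T)^{1/4}\,T^{3/4}\big)$.*

Although it assumes less, this bound is below that of GreedyETC, up to constants, for all $T\le n^9L^3$.

## 5 Applications

### 5.1 LLM alignment

Shin et al. model a user's utility as an unknown convex combination of a frozen LLM's bounded score and a linear function of the embedding. They reduce this model to TLB by appending the score as an extra coordinate. After rescaling by a constant, Theorems 3 and 5 apply in dimension $d+1$. Decoding-time alignment therefore has sublinear regret even when a single token changes the utility by a constant.

### 5.2 LLM decoding

In the static problem, each call returns an exact utility and the goal is one good response.

**Corollary 8.** *Under Assumption 3, a response within $\varepsilon$ of the optimum can be found deterministically with $2nL(1+1/\varepsilon)$ calls. For $2^{-L/2}\le\varepsilon<1/128$, any randomized algorithm with expected error at most $\varepsilon$ on all monotone DDMC utilities needs $\Omega(nL/\varepsilon)$ calls.*

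So DDMC makes decoding tractable, but it does not by itself explain the success of greedy decoding.

## 6 Conclusion

Tokenized bandits can be learned efficiently without SSLD, provided the decoder keeps prefixes of low utility as well as high. Three questions remain open. For $\lambda=\Theta(1)$ and small vocabularies, our TLB bounds differ by about $\sqrt d$. Our TMAB bounds differ by about $L^{1/4}$. We also have not shown that Theorem 5 is tight.

## Appendix A. Related work

**Bandits and tree search.** The model and its assumptions are those of Shin et al. (2025). So is the *fictitious extension*, which appends the optimal token to the algorithm's prefix. They also relate the model to the tree search of Coquelin and Munos (2007). Our confidence bounds come from Abbasi-Yadkori et al. (2011), and grouping actions by dyadic confidence width goes back to Auer (2002). The $d\sqrt T$ barrier for linear bandits is due to Dani et al. (2008). Theorem 4 shows that a limited budget of calls multiplies it by about $cL$.

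**Trimming and Lipschitz dynamics.** Keeping both extremes of each interval is due to Kellerer et al. (2003); see also Bringmann and Nakos (2021). We apply it to unknown nonexpansive maps and to estimates of unequal accuracy. Yang et al. (2019) learn deterministic Lipschitz systems whose states are observed exactly. Under DDMC the state is the utility itself, which the DM can only estimate.

**Foundations of alignment and decoding.** Foster et al. (2025) count oracle calls in online alignment, using a sampling oracle for the base model. He et al. (2026) analyze beam search in terms of token-level coverage and a prefix gap. We assume neither.

**Lower bound techniques.** Our constructions adapt known devices to DDMC: a hidden bump (Kleinberg, 2004), a direction concealed by a rectifier (Dong et al., 2021), informative but costly actions (Hao et al., 2020), and the combination lock familiar from reinforcement learning.

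## Appendix B. Proofs

Lemmas 9, 10 and 11 are collected in Section B.9.

### B.1 Proof of Proposition 1

Fix a round and drop the index $t$. We claim that every sequence $\mathbf y$ of length $l\le|\mathbf o|$ satisfies $|u(\mathbf y)-u(\mathbf o^{(1:l)})|\le l\varepsilon$. This is trivial for $l=0$. For $|\mathbf y|=l-1$ and any token $\tau$,
$$|u(\mathbf y:\tau)-u(\mathbf o^{(1:l)})|\le|u(\mathbf y:\tau)-u(\mathbf o^{(1:l-1)}:\tau)|+|u(\mathbf o^{(1:l-1)}:\tau)-u(\mathbf o^{(1:l)})|.$$
The first term is at most $(l-1)\varepsilon$ by DDMC and induction. The second is at most $\varepsilon$ by Assumption 2. This proves the claim.

By monotonicity, any response no longer than $\mathbf o$ can be padded to length $|\mathbf o|$ without changing its utility. It therefore loses at most $L\varepsilon$. This covers the lone $\mathsf{EOS}$, and it covers every response when $|\mathbf o|=L$. ∎

### B.2 Proof of Proposition 2

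**Construction.** Let $\theta=1$, $e_t=u_t$ and $\Delta=2^{-q}/64$. Fix a surjection $\chi:\mathcal W\to\{0,1\}$, and call one ordinary token *idle*. The *address* of a prefix $\mathbf y$ is
$$\alpha(\mathbf y)=\sum_{i\le\min\{q,|\mathbf y|\}}2^{-i}\chi(\mathbf y^{(i)}).$$
A prefix has *exited* if it contains a non-idle token after position $q$. Its *label* is then $(\alpha(\mathbf y),l,\tau)$, where $\tau$ is the first such token and $l$ is its position. The number of labels is
$$K=2^q(L-1-q)(n-2)\ge2^qnL/6.$$

Each round has a new query and an independent, uniformly random secret label. Let $I(\mathbf y)=1$ if $\mathbf y$ has exited with the secret label, and $I(\mathbf y)=0$ otherwise. For prefixes $\mathbf y$, define
$$u(\mathbf y)=\begin{cases}\frac14-\frac{\alpha(\mathbf y)}{64}&\text{if $\mathbf y$ has not exited},\\[2pt] \frac3{16}+\Delta I(\mathbf y)&\text{if $\mathbf y$ has exited},\end{cases}\qquad u(\mathbf y:\mathsf{EOS})=\frac1{16}+\Delta I(\mathbf y).$$

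**Assumptions.** Append a common token to two prefixes of equal length. If the length is below $q$, their gap is unchanged or becomes zero. Otherwise there are three cases.

- If both have exited, the gap is unchanged.
- If neither has exited and their addresses agree, the gap stays zero.
- In all other cases the gap is at least $\Delta$. The idle token preserves it, and any other token makes it at most $\Delta$.

The values also satisfy conditions (b) and (c) of Lemma 11, so $u$ extends to a monotone DDMC function. Since $d=1$ and all values lie in $[1/16,1/4]$, Assumption 6 holds with $c=4$.

**Regret.** In one round the algorithm evaluates or submits at most $Q+1$ sequences, each carrying at most one label. Until the secret label occurs, the answers do not depend on it. So it occurs with probability at most $(Q+1)/K\le1/2$. If it does not occur, the round has regret $\Delta$. Hence some fixed choice of secrets gives expected regret at least $T\Delta/2$. ∎

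### B.3 Proof of Theorem 3

**Number of calls.** Scale $2^{-j}$ has $2^j+1$ cells, so there are at most $\sum_{j=0}^{\log_2B}(2^j+1)\le3B$ cells. A trimmed beam thus has at most $6B$ members, and every beam has at most $6Bn^{k-1}$. Each member of the $L$ beams is extended by at most $n$ tokens, which gives $6BLn^k$ calls. The value $W_t$ is a running maximum and needs no further calls.

For the regret, work on the event of Lemma 10(i). Fix a round and drop the index $t$ from $u,\hat u,W,\rho$ and $\mathbf o$.

**Step 1 (Scales).** By Cauchy–Schwarz, $|\hat u(\mathbf y)-u(\mathbf y)|\le\beta W(\mathbf y)$ for every nonempty $\mathbf y$; clipping can only reduce the error. The definition of $\rho$ now gives three facts.

- **(F1)** $\rho(\mathbf y:\tau)\ge\rho(\mathbf y)$.
- **(F2)** For nonempty $\mathbf y$ with $\rho(\mathbf y)<1$, we have $|\hat u(\mathbf y)-u(\mathbf y)|\le\rho(\mathbf y)/H$. For every nonempty $\mathbf y$, this error is at most $\rho(\mathbf y)$.
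- **(F3)** $\rho(\mathbf y)\le1/B+2H\beta W(\mathbf y)$.

**Step 2 (Tracking).** Let $\ell=|\mathbf o|-1$ and $\kappa_l=1+2\lfloor l/k\rfloor/H$, so that $1\le\kappa_l\le3$. We claim that for each $l\le\ell$ some $\mathbf z_l\in\mathcal B_l$ satisfies
$$|u(\mathbf o^{(1:l)})-u(\mathbf z_l)|\le\kappa_l\,\rho(\mathbf z_l).\tag{1}$$
For $l=0$, take $\mathbf z_0=\emptyset$. Given $\mathbf z_{l-1}$, consider the fictitious extension $\mathbf f=\mathbf z_{l-1}:\mathbf o^{(l)}$, which lies in $\mathcal B_l$ before trimming. By DDMC and (F1),
$$|u(\mathbf o^{(1:l)})-u(\mathbf f)|\le\kappa_{l-1}\rho(\mathbf z_{l-1})\le\kappa_{l-1}\rho(\mathbf f).$$
If $k$ does not divide $l$, take $\mathbf z_l=\mathbf f$.

Otherwise consider the cell of $\mathbf f$, all of whose members have scale $\rho(\mathbf f)$. If $\rho(\mathbf f)=1$, any survivor of this cell satisfies (1), because utilities lie in $[0,1]$. If $\rho(\mathbf f)<1$, then by (F2) we may apply Lemma 9 to the cell with $\Delta=\rho(\mathbf f)$, $\xi=\rho(\mathbf f)/H$ and $a=u(\mathbf o^{(1:l)})$. It gives a survivor $\mathbf z_l$ with
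$$|u(\mathbf o^{(1:l)})-u(\mathbf z_l)|\le\max\{\kappa_{l-1},1\}\,\rho(\mathbf f)+\frac{2\rho(\mathbf f)}H=\kappa_l\,\rho(\mathbf z_l).$$
This proves (1).

**Step 3 (Optimism).** The response $\mathbf z=\mathbf z_\ell:\mathsf{EOS}$ belongs to $\mathcal P$. By DDMC, (1) and (F1), we have $u(\mathbf o)\le u(\mathbf z)+3\rho(\mathbf z)$. Using (F2), the choice of $\mathbf y_t$, and (F2) again,
$$u(\mathbf o)\le\hat u(\mathbf z)+4\rho(\mathbf z)\le\hat u(\mathbf y_t)+4\rho(\mathbf y_t)\le u(\mathbf y_t)+5\rho(\mathbf y_t).\tag{2}$$
So far we have used DDMC only for pairs of prefixes, and we have not used Assumption 6.

**Step 4 (Sum of squares).** By (2), (F3) and Assumption 6,
$$\mathrm{Reg}\le\frac{5T}B+10cH\beta\sum_{t=1}^T\|e_t(\mathbf y_t)\|_{\Sigma_t^{-1}}.$$
The sum is at most $\sqrt{2\Gamma T}$ by Cauchy–Schwarz and Lemma 10(ii). This proves the general bound. The special case follows because $\beta^2$ and $\Gamma$ are both $O(d\log T)$ when $\lambda\le d$ and $\delta=1/T$. ∎

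### B.4 Proof of Theorem 4

The instance hides a sign vector $s\in\{\pm1\}^D$, drawn uniformly at random. Each block of $m$ tokens earns a small gain if it correlates strongly with $s$. We show that the algorithm is unlikely ever to find such a block. Put
$$J=\Big\lfloor\frac{L-1}m\Big\rfloor\ge\frac L{4m},\qquad \Delta=\min\Big\{\frac1{64J},\ \frac c{256}\sqrt{\frac{(\lambda+D)d}T}\Big\}.$$

**Utility.** Fix a surjection $\mathcal W\to\{\pm1\}^b$, so that a block of $m$ tokens spells a vector in $\{\pm1\}^D$. A prefix $\mathbf y$ of length $l$ has $j=\lfloor l/m\rfloor$ complete blocks, which spell $\zeta_1,\dots,\zeta_j$. Its remaining tokens spell a vector $\zeta(\mathbf y)\in\{0,\pm1\}^D$, padded with zeros. Define
$$a_0=0,\qquad a_i=\max\Big\{0,\ a_{i-1}+\frac{\langle s,\zeta_i\rangle}D-\frac12\Big\},\qquad a(\mathbf y)=a_j\in[0,j/2].$$
Let $A(\mathbf y)=a(\mathbf y)+\langle s,\zeta(\mathbf y)\rangle/D$ and $\phi(l)=l/m+\lfloor l/m\rfloor$. Set
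$$u(\mathbf y)=\frac14+\Delta\big(A(\mathbf y)-\phi(l)\big),\qquad u(\mathbf y:\mathsf{EOS})=\frac1{16}+\Delta\,a(\mathbf y)\,\mathbf 1[l=Jm].$$
The optimum is $1/16+\Delta J/2$, attained when all $J$ blocks spell $s$.

We check the conditions of Lemma 11.

(a) An ordinary token adds to $A$ a number in $[-1/m,1/m]$ that depends only on the token, its position and $s$. If it completes a block, the map $x\mapsto\max\{0,x-1/2\}$ is then applied. Both operations are nonexpansive. Appending $\mathsf{EOS}$ preserves gaps at length $Jm$, where $A=a$, and erases them at other lengths.

(b) Inside a block, $A$ rises by at most $1/m$ and $\phi$ rises by $1/m$. At the end of a block, $A$ rises by at most $1$ because $A\ge-1$, while $\phi$ rises by more than $1$. So utilities never increase along prefixes. Also $A-\phi\ge-(2J+2)\ge-4J$, so they lie in $[3/16,1/4]$.

(c) Responses have utilities in $[1/16,1/8]$, since $\Delta J/2\le1/128$.

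Thus $u$ extends to a monotone DDMC function.

**Embedding.** Let $d'=d-D-1\ge d/2$. Take an orthonormal basis $g_0,g_1,\dots,g_{d'},h_1,\dots,h_D$ of $\mathbb R^d$, and let
$$\theta=\frac{g_0}{\sqrt2}+\frac1{8\sqrt D}\sum_{i=1}^Ds_ih_i.$$

The first $2D^2$ rounds are a *warm-up*. For each $i\in[D]$ and each sign, there are $D$ rounds in which every sequence has embedding $(g_0\pm h_i)/\sqrt2$. The reward is Bernoulli with mean $\frac12\pm\frac{s_i}{8\sqrt{2D}}$. These rounds satisfy all the assumptions trivially.

The remaining *main* rounds number at least $T/2$. They are noiseless and have utility $u$. Let $g(t)=g_{1+(t\bmod d')}$ and $p_t=(g_0+g(t))/\sqrt2$, so that $\langle\theta,p_t\rangle=1/2$. For a prefix $\mathbf y$ of length $l$, set
$$e_t(\mathbf y)=\Big(\frac12+2\Delta\big(a(\mathbf y)-\phi(l)\big)\Big)p_t+\frac{8\Delta}{\sqrt D}\sum_{i=1}^D\zeta(\mathbf y)_i\,h_i,\qquad e_t(\mathbf y:\mathsf{EOS})=2u(\mathbf y:\mathsf{EOS})\,p_t.$$
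Then $\langle\theta,e_t(\cdot)\rangle=u(\cdot)$. The coefficient of $p_t$ lies in $[3/8,1/2]$ for prefixes and in $[1/8,1/4]$ for responses. The component along the $h_i$ has norm at most $8\Delta\le1/8$. Since also $\|\theta\|\le1$, Assumption 5 holds.

**Width ratio.** Fix a main round $t$. At most $2T/d$ earlier submissions have a component along $g(t)$, and each such component has square at most $1/2$. Hence $\|g(t)\|_{\Sigma_t}^2\le\lambda+T/d\le2T/d$. By Cauchy–Schwarz,
$$\|p_t\|_{\Sigma_t^{-1}}\ge\frac{\langle p_t,g(t)\rangle}{\|g(t)\|_{\Sigma_t}}\ge\frac12\sqrt{\frac dT}.$$
The warm-up ensures $\Sigma_t\succeq\lambda I+D\sum_ih_ih_i^\top$. So every prefix $\mathbf y$ satisfies
$$\|e_t(\mathbf y)\|_{\Sigma_t^{-1}}\le\frac12\|p_t\|_{\Sigma_t^{-1}}+\frac{8\Delta}{\sqrt{\lambda+D}}.$$
The same norm is at least $\frac18\|p_t\|_{\Sigma_t^{-1}}$ for every response. The width ratio is therefore at most
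$$4+128\Delta\sqrt{\frac T{(\lambda+D)d}}\le4+\frac c2\le c.$$

**Regret.** Call a complete block *good* if it spells a vector $\zeta$ with $\langle s,\zeta\rangle>D/2$. Let $E$ be the event that some sequence evaluated or submitted in a main round has a good block in its longest initial prefix. A prefix with no good block has $a(\mathbf y)=0$.

Consider a simulated run with the true warm-up rewards, in which all main-round embeddings and rewards are computed with $a\equiv0$. These answers do not involve $s$. The real and simulated runs agree until the first good block is produced, so $E$ has the same probability in both. In the simulated run, the at most $(Q+1)TL$ blocks produced depend only on the warm-up rewards and the algorithm's coins.

Let $\mathbb P_0$ be the law of the simulated run when the warm-up rewards are replaced by fair coin flips. Under $\mathbb P_0$ the blocks are independent of $s$. Hoeffding's inequality and a union bound give
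$$\mathbb P_0(E)\le(Q+1)TL\,e^{-D/8}.$$
Given $s$, the likelihood ratio $R$ of the true warm-up rewards against fair flips satisfies
$$\mathbb E_0[R^2\mid s]=\Big(1+\frac1{32D}\Big)^{2D^2}\le e^{D/16}.$$
By Cauchy–Schwarz and the choice of $D$,
$$\mathbb P(E)=\mathbb E_0[R\,\mathbf 1_E]\le\sqrt{(Q+1)TL\,e^{-D/16}}\le\frac12.$$
Outside $E$, every main round has regret $\Delta J/2$. Some fixed $s$ therefore gives $\mathbb E[\mathrm{Reg}]\ge\Delta JT/8$. Substituting $\Delta$ and using $J\ge L/(4m)$ completes the proof. ∎

### B.5 Proof of Theorem 5

Let $e'_t(\mathbf y)=e_t(\mathbf y:\mathsf{EOS})$ for prefixes, and $e'_t=e_t$ for responses. The function $\langle\theta,e'_t(\cdot)\rangle$ agrees with $u_t$ on responses. It satisfies DDMC for pairs of prefixes: by DDMC′ for ordinary tokens, and with equality for $\mathsf{EOS}$.

In each round, run Algorithm 1 on $e'_t$ with $k=1$ and $\delta=1/T$, and let $\tilde{\mathbf y}_t$ be the response it selects. Work on the event of Lemma 10(i).

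- If $\rho_t(\tilde{\mathbf y}_t)=1/B$, submit $\tilde{\mathbf y}_t$. By (2), the round has regret at most $5/B$.
- Otherwise $W_t(\tilde{\mathbf y}_t)>1/(BL\beta)$. The vector attaining this maximum is the embedding of a response. Submit that response.

By Lemma 10(ii), the second case occurs at most $2\Gamma(BL\beta)^2$ times. Hence
$$\mathrm{Reg}\le5T/B+O\big((BLd\log T)^2\big).$$
If $T\ge(Ld\log T)^2$, choose $B$ within a factor two of $\big(T/(Ld\log T)^2\big)^{1/3}$. Otherwise the claimed bound exceeds $T$, and we take $B=1$. ∎

### B.6 Proof of Theorem 6

Put
$$m=\lceil\log_2(8LT)\rceil,\qquad J=\Big\lfloor\frac{L-2}{2m}\Big\rfloor\ge1,\qquad X=\Big(\frac T{nJ^2}\Big)^{1/4}\ge1.$$
Choose $S=2^q$ with $X/2<S\le X$, and let $\Delta=1/(8SJ)$. Blocks have length $p=q+1+m\le2m$, so $Jp+1\le L-1$. Fix a surjection $\chi:\mathcal W\to\{0,1\}$.

**Construction.** A *label* is a pair $(\alpha,\tau)$ with $\alpha\in\{0,\frac1{4S},\dots,\frac{S-1}{4S}\}$ and $\tau\in\mathcal W$. There are $K=S(n-1)$ labels. The secret consists of a label and a key in $\{0,1\}^m$, drawn uniformly and independently.

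Reading a prefix updates two numbers $\alpha$ and $a$, both initially zero. Each of the first $J$ blocks has three parts.

1. *Address ($q$ tokens).* The $i$-th token $\tau$ adds $2^{-i-2}\chi(\tau)$ to $\alpha$.
2. *Probe (one token $\tau$).* The block receives the label $(\alpha,\tau)$. If this is the secret label, $a$ increases by $\Delta$. Then $\alpha$ is reset to zero.
3. *Lock ($m$ tokens).* The $i$-th token $\tau$ resets $a$ to zero unless $\chi(\tau)$ is the $i$-th bit of the key.

Later tokens change neither number, and always $0\le a\le1/(8S)$. Call a prefix and its response *short* if the prefix has length at most $Jp$, and *long* otherwise. Set
$$v=\begin{cases}\frac18+\alpha+a&\text{on short prefixes},\\[2pt] \frac78+a&\text{on long prefixes}.\end{cases}$$
Rewards are Bernoulli. The optimum is $7/8+1/(8S)$. Short responses have means in $[1/8,1/2]$, so each has regret at least $3/8$.

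**Assumptions.** Address tokens and tokens after the last block translate $v$. A lock token acts as the identity or as a constant map. A probe token preserves the gap between two prefixes with the same $\alpha$. If their values of $\alpha$ differ, the gap is at least $\frac1{4S}-\frac1{8S}=\frac1{8S}$ before the probe and at most $\frac1{8S}$ after it. So at each position, each ordinary token acts on $v$ by a 1-Lipschitz map.

Extend these maps to 1-Lipschitz self-maps of $[0,1]$, and let $\mathsf{EOS}$ act as the identity. This defines $v$ on all sequences of length below $L$. Put $u(\mathbf y:\mathsf{EOS})=v(\mathbf y)$, and $u=0$ on sequences that do not end in $\mathsf{EOS}$. Assumptions 1 and 4 then hold.

**Regret.** A response *opens* if one of its complete blocks has a lock part that spells the key. Call the true environment $\nu$. Let $\nu'$ be the same environment, except that $a$ is always reset at the end of a block. Let $\nu_0$ be the environment with $a\equiv0$, which does not depend on the secret. We use two facts.

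- The environments $\nu$ and $\nu'$ agree on every response that does not open.
- The environments $\nu'$ and $\nu_0$ differ by at most $\Delta$. They differ only on short responses that end in an unfinished block bearing the secret label.

Let $M=\lfloor K/(320\Delta^2)\rfloor$. Stop the algorithm just before its $(M+1)$-th short submission, if there is one. Let $F$ be the event that the stopped run submits an opening response. The first fact gives $\mathbb P_\nu(F)=\mathbb P_{\nu'}(F)$. Averaged over the key, $\mathbb P_{\nu_0}(F)\le TJ2^{-m}\le1/8$.

For $x,y\in[1/8,1/2]$, the divergence between Bernoulli laws satisfies
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le10(x-y)^2.$$
By the second fact, each short submission is informative for at most one label, and long submissions are informative for none. By the chain rule, $\mathrm{KL}(\mathbb P_{\nu_0}\|\mathbb P_{\nu'})$ for the stopped run is at most $10\Delta^2M/K\le1/32$ on average over the secret. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$. So some secret has $\mathbb P_\nu(F)\le1/4$.

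Outside $F$, the full run either makes at least $M+1$ short submissions or never submits an opening response. In the latter case every round has regret at least $1/(8S)$. Therefore
$$\mathbb E[\mathrm{Reg}]\ge\frac34\min\Big\{\frac38(M+1),\ \frac T{8S}\Big\}.$$
Now $M+1\ge(n-1)J^2S^3/5\ge T/(80X)$ and $T/S\ge T/X$. Finally, $T/X=n^{1/4}J^{1/2}T^{3/4}$ and $J=\Omega(L/\log T)$. ∎

### B.7 Proof of Theorem 7

We may assume $T\ge nL^3\ln T$, since otherwise the bound exceeds $T$. Each beam has at most $2(B+1)\le4B$ members, so exploration takes at most $4BnLN$ rounds. If the horizon ends during exploration, this also bounds the regret.

Put $\xi=1/(BL)$. Each measured prefix is chosen before its own samples are drawn. By the Azuma–Hoeffding inequality, its estimate errs by more than $\xi$ with conditional probability at most $2e^{-N\xi^2/2}\le2/T^2$. There are at most $T$ measurements, so all are accurate with probability at least $1-2/T$.

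On this event, we claim that for each $l<|\mathbf o|$ some $\mathbf z_l\in\mathcal B_l$ satisfies
$$|v(\mathbf o^{(1:l)})-v(\mathbf z_l)|\le1/B+2l\xi.$$
Take $\mathbf z_0=\emptyset$. Given $\mathbf z_{l-1}$, DDMC′ shows that $v(\mathbf z_{l-1}:\mathbf o^{(l)})$ is within $1/B+2(l-1)\xi$ of $v(\mathbf o^{(1:l)})$. Lemma 9, applied to the cell of this extension with $\Delta=1/B$, provides $\mathbf z_l$.

The final selection loses at most another $2\xi$. So the committed response is within $1/B+2L\xi=3/B$ of the optimum, and
$$\mathbb E[\mathrm{Reg}]\le4BnLN+\frac{3T}B+2=O\Big(nL^3B^3\ln T+\frac TB\Big).$$
The choice of $B$ gives the theorem. ∎

### B.8 Proof of Corollary 8

Run Steps 1–3 of Algorithm 1 with $k=1$, exact utilities, and cells $\lfloor u/\varepsilon\rfloor$. Return the best member of $\mathcal P$. Each beam has at most $2(1+1/\varepsilon)$ members, which gives the number of calls.

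By induction, DDMC and Lemma 9 with $\xi=0$ give $\mathbf z_l\in\mathcal B_l$ with $|u(\mathbf o^{(1:l)})-u(\mathbf z_l)|\le\varepsilon$ for every $l<|\mathbf o|$. Appending $\mathsf{EOS}$ at $l=|\mathbf o|-1$ preserves this bound.

For the lower bound, apply Proposition 2 with $T=1$ and the largest $q$ such that $2^{-q}/128>\varepsilon$. The range of $\varepsilon$ ensures $q\ge0$ and $L\ge2q+2$. In that instance each call returns the exact utility. ∎

### B.9 Technical lemmas

**Lemma 9 (Two-sided trimming).** *Let $C$ be a finite set on which $|\hat u-u|\le\xi$ and $\max\hat u-\min\hat u\le\Delta$. Let $\mathbf y^-$ minimize and $\mathbf y^+$ maximize $\hat u$ on $C$. For every $\mathbf f\in C$ and $a\in\mathbb R$, some $\mathbf z\in\{\mathbf y^-,\mathbf y^+\}$ satisfies*
$$|a-u(\mathbf z)|\le\max\{|a-u(\mathbf f)|,\Delta\}+2\xi.$$

*Proof.* By symmetry assume $a\ge u(\mathbf f)$, and take $\mathbf z=\mathbf y^+$. The numbers $x=a-u(\mathbf f)$ and $y=\hat u(\mathbf z)-\hat u(\mathbf f)$ are nonnegative, and $y\le\Delta$. So $|x-y|\le\max\{x,\Delta\}$. Finally, $a-u(\mathbf z)$ differs from $x-y$ by at most $2\xi$. ∎

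**Lemma 10 (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemmas 10–11).** *Under Assumption 5, with $\lambda\ge1$ and the noise of Section 2, the following hold for any adaptive choice of submissions.*

*(i) With probability at least $1-\delta$, $\|\hat\theta_t-\theta\|_{\Sigma_t}\le\beta$ for all $t\le T$.*

*(ii) $\sum_{t\le T}\|e_t(\mathbf y_t)\|^2_{\Sigma_t^{-1}}\le2\Gamma$.*

**Lemma 11 (Extension past $\mathsf{EOS}$).** *Let $u$ be defined on prefixes and responses, and suppose that:*

*(a) the DDMC inequality holds for pairs of prefixes wherever it is defined;*

*(b) prefixes have values in $[3/16,1/4]$, and appending an ordinary token does not increase them;*

*(c) responses have values in $[1/16,1/8]$.*

*Give every other sequence of length at most $L$ the utility and embedding of its longest initial segment that is a prefix or a response. The resulting function satisfies Assumptions 1 and 3.*

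*Proof.* Once a sequence contains $\mathsf{EOS}$, its value never changes. This gives monotonicity, and it gives DDMC when both sequences contain $\mathsf{EOS}$. If neither does, then either (a) applies or both values are unchanged.

In the remaining case, one sequence has a fixed value $y\in[1/16,1/8]$, and the other is a prefix of value $x\ge3/16$. An ordinary token moves $x$ into $[3/16,x]$, which does not increase the gap. Appending $\mathsf{EOS}$ makes the gap at most $1/16\le x-y$. ∎
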